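# Slow Convergence and Oscillation in an Associative Memory Model

Claude

*Autonomous unpublished manuscript*

**Abstract—** Komlós and Paturi proved that a Hopfield memory with $n$ neurons and fewer than $n/(4\log n)$ random patterns corrects a linear number of arbitrary errors in $O(\log\log n)$ synchronous steps. With $m=\alpha n$ patterns and $\alpha$ small, they showed that it gets close to the stored pattern in constant time. We prove that, in the worst case, it then comes to rest only slowly, or never. There are positive absolute constants $c, C_0,\alpha_0$ such that, for $C_0n/\log n\le m\le\alpha_0n$, with probability $1-o(1)$, the ball of radius $ne^{-1/(2\alpha)}$ around every stored pattern contains:

- a state from which the synchronous system passes through at least $n^c$ different states;
- for any sequence of update orders fixed in advance, a state from which the asynchronous system needs at least $n^c$ sweeps to converge;
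- a state from which the synchronous system oscillates forever;
- at least $\exp(0.12\,ne^{-1/\alpha})$ well separated stable states.

**Keywords—** Associative memory, Hopfield model, Convergence time, Worst case errors, Limit cycles, Metastable states, Second moment method.

## 1. INTRODUCTION

An associative memory answers a query by running until its state stops changing. Its usefulness therefore depends on how many patterns it holds, how many errors it corrects, and how long it runs.

For the model of Hopfield (1982), Komlós and Paturi (1988) treated these three questions together. Below $n/(4\log n)$ patterns, every state in a ball of linear radius converges to the stored pattern in $O(\log\log n)$ synchronous steps. With a linear number of patterns, their results stop short of this. The synchronous system is shown to enter a small ball around the pattern, but not to converge. The asynchronous system converges, but no fast rate is given.

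We show that the missing statements are false. Once the number of patterns exceeds a large constant times $n/\log n$, the worst case convergence time near a stored pattern is a power of $n$, and synchronous convergence can fail altogether. Thus $n/\log n$ is the right order for the range of the $O(\log\log n)$ theorem. The weights are the ordinary Hebbian weights of random patterns. Only the initial state is chosen adversarially.

The reason is that each stored pattern is surrounded by a very large number of nearly stable states. By choosing among them, one can prescribe the inputs to a small group of neurons, and so make the group fall like a row of dominoes.

## 2. THE MODEL

A *state* is a vector in $\{\pm1\}^n$. The *fundamental memories* $v^1,\dots,v^m$ are independent and uniformly distributed states. The matrix $W$ has zero diagonal, and $w_{ij}=\sum_lv^l_iv^l_j$ for $i\ne j$. The *field* at a state $x$ is $F(x)=Wx/n$.

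Updating neuron $i$ replaces $x_i$ by $\operatorname{sign}F_i(x)$, where $\operatorname{sign}0=1$. A state is *stable* if no update changes it. A *synchronous step* updates all neurons at once. An *asynchronous sweep* updates each neuron once, one after another, in some order. Single updates never increase the energy $-\frac12x^TWx$, and repeated sweeps end in a stable state.

When we study one fundamental memory, we may change the signs of the neurons so that it becomes the vector $\mathbf 1$ of all ones. (This changes the rule for ties, on which our arguments do not depend.) Writing $m$ for the number of remaining memories, we have

$$W=\mathbf 1\mathbf 1^T+GG^T-(m+1)I, \tag{1}$$

where $G$ is an $n\times m$ matrix of independent signs. We call this the *binary model*. As a tool, we also use the *Gaussian model*, defined by (1) with independent standard normal entries in $G$.

### Notations

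Throughout,
$$\alpha=m/n,\qquad \varepsilon=e^{-1/(2\alpha)},\qquad \beta=\alpha^2\varepsilon .$$
We write $\operatorname{dist}$ for Hamming distance, $\|\cdot\|$ for the Euclidean and operator norms, and $\bar x$ for the average of the components of $x$. The entropy function is $h(\rho)=-\rho\log\rho-(1-\rho)\log(1-\rho)$. The letter $Z$ denotes a standard normal variable, and $C$ an absolute constant that may change from line to line. We ignore rounding.

## 3. PREVIOUS RESULTS

### 3.1. Stable States

McEliece, Posner, Rodemich, and Venkatesh (1987) showed that all fundamental memories are likely to be stable when $m<n/(4\log n)$. For small constant $\alpha$, Newman (1988) proved that each memory is enclosed by an energy barrier, so that at least one stable state lies near it. Gardner (1986) computed the *expected* number of stable states at a given distance from a memory, and found that it is exponentially large in a narrow band close to the memory. An expectation gives no lower bound for a typical network.

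### 3.2. Convergence Time

For symmetric weights, the synchronous system ends in a cycle of length one or two (Goles & Olivos, 1980). Specially designed weights can make descent exponentially slow (Haken & Luby, 1988). This cannot happen for random Hebbian weights, where the energy takes only $O(n^2)$ values.

For random patterns and worst case errors, we have the results of Komlós and Paturi quoted above. For random errors at linear load, the convergence time has been studied by simulation (Kohring, 1990; Frolov & Húsek, 2000). We know of no earlier proof of a polynomial lower bound, or of a failure to converge, near a stored random pattern.

### 3.3. Methods

Minzer, Sah, and Sawhney (2023) and Dandi, Gamarnik, and Zdeborová (2023) used second moments to find states that are stable with a margin in spin glasses without an external field. Near a memory there is a strong field. We handle it by combining the reaction term of Thouless, Anderson, and Palmer (1977) with weights in the spirit of Achlioptas and Peres (2004).

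Amplifying a small probability by concentration is an idea of Frieze (1990). Imposing random constraints on a large set one at a time follows Talagrand (1999). We use Lindeberg's replacement method as in Chatterjee (2006).

## 4. PRESENT WORK

### 4.1. Summary

There are positive absolute constants $c,C_0,\alpha_0$ for which all the statements below hold in the range

$$C_0\,n/\log n\le m\le\alpha_0\,n. \tag{2}$$

The construction has four steps.

- In the Gaussian model, there are very many states near the memory in which every neuron is stable with a margin.
- A small pool of neurons contains a chain of blocks, each of which can trigger the next if the pool receives suitable inputs.
- One of the many states of the other neurons supplies these inputs.
- The resulting trajectory tolerates errors, so it survives in the binary model, and the actual system follows it.

### 4.2. Results

**Main Lemma (Many States with a Margin).** *Assume (2). There is a number $\mu\in[1-\varepsilon/2,1]$ such that the following holds in the Gaussian model with probability at least $\exp(-n^{0.6})$. At least $\exp(0.122\,\varepsilon^2n)$ states $x$ satisfy*
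$$|\bar x-\mu|\le 10/\sqrt n,\qquad \|G^Tx\|\le n,\qquad x_iF_i(x)\ge\beta\ \text{ for all } i .$$

The theorems concern the original model, with binary patterns.

**Theorem 1 (Slow Synchronous Convergence).** *Assume (2). With probability $1-o(1)$, every fundamental memory has a state $y$ within distance $\varepsilon n$ such that the first $n^c$ states of the synchronous system started at $y$ are all different.*

**Theorem 2 (Slow Asynchronous Convergence).** *Assume (2), and fix the order of every sweep in any way that is independent of the memories. With probability $1-o(1)$, every fundamental memory has a state $y$ within distance $\varepsilon n$ such that, when the system is started at $y$, each of the first $n^c$ sweeps changes the state.*

This covers a fixed cyclic order as well as independent random orders. The state $y$ may depend on the orders.

**Theorem 3 (Oscillation).** *Assume (2). With probability $1-o(1)$, every fundamental memory has a state $y$ within distance $\varepsilon n$ from which the synchronous system never reaches a stable state. At least $n^{0.9}$ neurons change at every step.*

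In each theorem, the behavior described also occurs from every initial state within distance $n^{0.9}$ of $y$. Stable states are counted in Section 6.

## 5. PROOFS

Put $L=\lceil n^c\rceil$ and $C_0=9/c$. Then (2) gives $\varepsilon\ge L^{-1/16}$ and $1/\alpha\le\log n$. We write *poly* for any quantity bounded by a power of $L$ whose exponent is absolute and does not depend on $c$. The constant $c$ is chosen last, so small that each such quantity is at most $n^{0.01}$.

### 5.1. Norm Estimates

Let $G_I$ consist of the rows of $G$ indexed by $I$. Call $G$ *tame* if, for all $n^{0.9}\le s\le n$ and all $|I|\le s$,

$$\|G_IG_I^T-m\,\mathrm{Id}\|\le C\Big(\sqrt{ms\log(en/s)}+s\log(en/s)\Big). \tag{3}$$

**Fact 1.** In both models, $G$ is tame with probability at least $1-\exp(-n^{0.8})$.

This follows from the standard singular value bound for matrices with independent subgaussian entries (Vershynin, 2018, Theorem 4.6.1) and a union bound over $I$. For tame $G$ we have $\|G\|\le C\sqrt n$, and the principal submatrices of $W$ of order $s\ge n^{0.9}$ have norm at most $C\sqrt{ns\log(en/s)}$.

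**Fact 2** (Kwapień & Pełczyński, 1970). Passing to the triangular part of a matrix of order at most $n$ multiplies its norm by at most $C\log n$.

The next lemma is a version of the error-correction estimate of Komlós and Paturi.

**Lemma 1.** *Let $G$ be tame and $n^{0.9}\le s\le n/2$. Let the vector $w$ have at most $s$ nonzero components, each of size at most 2. Then the number of $i$ with $|(Ww)_i|\ge bn$ is at most*
$$\frac{Cs^2\log(en/s)}{b^2n},$$
*provided this bound is less than $s$. The same holds, with an extra factor $\log^2n$, for the triangular part of $W$ in any ordering of the neurons.*

**Proof:** Take a set of $j\le s$ such indices. Let $W'$ be the principal submatrix on the union of this set and the support of $w$. Then $jb^2n^2\le4s\|W'\|^2$. For the second statement, use Fact 2. ∎

### 5.2. Proof of the Main Lemma

In this subsection, $o(1)$ tends to zero uniformly as $\alpha\to0$, and $A\sim B$ means $A=(1+o(1))B$. The letter $\eta$ denotes any quantity of size at most $\mathit{poly}/\sqrt n$.

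*Parameters.* Given $\mu$ and $\chi$, put
$$\gamma=\frac1{1-\chi},\qquad\tau^2=\alpha\gamma^2,\qquad r=\alpha\gamma\chi,\qquad b=(1-\alpha)r .$$
Let $a$ be uniform on $\{\pm b\}$, and let $S(t)=E\operatorname{sign}(\mu+t+\tau Z-a)$. We choose $\mu$ and $\chi$ so that
$$S(0)=\mu,\qquad S'(0)=\chi. \tag{4}$$
To see that this is possible, let $\chi_0=\varepsilon\sqrt{2/(\pi\alpha)}$. For $(\mu,\chi)\in[1-\chi_0,1]\times[\chi_0/2,2\chi_0]$ we have $1-S(0)\sim\alpha\chi_0$ and $S'(0)\sim\chi_0$. Hence Brouwer's theorem gives a solution in this box, and $1-\mu\le\varepsilon/2$. Put
$$\vartheta=\alpha\chi^2\sim(2/\pi)\varepsilon^2,\qquad\omega=\Pr(|\mu+\tau Z|\le b)\sim b\chi\sim\vartheta .$$

Let $g(x)=GG^Tx/n-\alpha\gamma x$. Since $\alpha+r=\alpha\gamma$, we have $F(x)=\bar x\mathbf 1+g(x)+(r-1/n)x$. Call an index $i$ *weak* if $|\mu+g_i|\le b$. Call $x$ *regular* if, for $g=g(x)$,

1. $x_i(\mu+g_i)\ge-b$ for all $i$;
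2. $\bar x$, $(x,g)/n$, and the fraction of weak indices are within $10/\sqrt n$ of $\mu$, $\chi\tau^2$, and $\omega$, respectively.

A regular state has $x_iF_i(x)\ge\alpha r-11/\sqrt n\ge\beta$, and
$$\|G^Tx\|^2/n^2=\alpha\gamma+(x,g)/n=\tau^2+\eta. \tag{5}$$
It therefore suffices to estimate the number $N$ of regular states.

For $z\ge1$, define the weight $k_z(x_i,g_i)$ to be $z/2$ if $i$ is weak. Otherwise it is 1 if $x_i=\operatorname{sign}(\mu+g_i)$, and 0 if not. Note that $k_1(\cdot,g_i)$ is the distribution of $\operatorname{sign}(\mu+g_i-a)$. For a regular state,
$$\prod_ik_z(x_i,g_i)=(z/2)^{\omega n}e^{n\eta}. \tag{6}$$

*First moment.* For fixed $x$, let $\sigma=\|G^Tx\|^2/(nm)$. Then $m\sigma$ is chi-square with $m$ degrees of freedom. Given $\sigma$, the vector $g(x)$ is $\alpha(\sigma-\gamma)x$ plus a centered Gaussian vector on $x^\perp$, with variance $\alpha\sigma$ in each direction. So for $\sigma\in[1/2,2]$, the density of $g(x)$ is $e^{n(\Gamma(\sigma)+\eta)}$ times the density of $n$ independent normals of variance $\alpha\sigma$, where
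$$\Gamma(\sigma)=\frac\alpha2\Big(\log\sigma+1-\sigma+\frac{(\sigma-\gamma)^2}\sigma\Big).$$
Regularity forces $\sigma=\gamma^2+\eta$. We have
$$\Gamma_0:=\Gamma(\gamma^2)=\alpha(\log\gamma+1-\gamma)\sim-\vartheta/2 .$$

Now take independent pairs $(x_i,g_i)$, with $g_i$ normal of variance $\tau^2$ and $x_i$ drawn from $k_1(\cdot,g_i)$. Condition 1 holds automatically. By (4) and Gaussian integration by parts, $Ex_i=\mu$ and $Ex_ig_i=\chi\tau^2$. By Chebyshev's inequality, condition 2 and $\|g\|^2\le n$ hold with probability at least $1/2$. Comparing densities and using (6), we get
$$EN\ge\exp\big(n(\omega\log2+\Gamma_0+\eta)\big), \tag{7}$$
where $\omega\log2+\Gamma_0\sim(\log2-\frac12)\frac2\pi\varepsilon^2=0.1229\ldots\varepsilon^2$.

*Second moment.* Consider regular states $x,x'$ at distance $\delta n$. Both are within $\varepsilon n/2$ of $\mathbf 1$, so $\delta\le\varepsilon$. The pairs with $\delta<\varepsilon^3$ contribute at most $e^{nh(\varepsilon^3)}EN\le(EN)^2$ to $EN^2$.

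For the other pairs, put
$$x^\pm=\frac{x\pm x'}2,\qquad Y^\pm=G^Tx^\pm,\qquad\sigma_\pm=\frac{\|Y^\pm\|^2}{m\|x^\pm\|^2}.$$
The vectors $Y^\pm$ are independent, and their law depends only on $\delta$. The event $|\sigma_--1|>\varepsilon^{1/3}$ contributes at most $2\exp(2nh(\varepsilon)-m\varepsilon^{2/3}/8)\le1$, so we exclude it. Write
$$V=\alpha\delta\sigma_-,\qquad \xi=1-\gamma/\sigma_- .$$
Then $(x^-,g(x^-))=nV\xi$. By (5), we may assume that
$$(Y^+,Y^-)/n^2=\eta,\qquad(1-\delta)\sigma_++\delta\sigma_-=\gamma^2+\eta. \tag{8}$$

Condition on $Y^\pm$. Let $U^\pm=\tilde GY^\pm/n$, where $\tilde G$ is an independent Gaussian matrix. The pairs $(U_i^+,U_i^-)$ are independent, with variances $\tau^2-V+\eta$ and $V$, and covariance $\eta$.

We can couple so that $U^\pm$ and $g(x^\pm)$ have the same projections on the orthogonal complement of $x^+,x^-$. The projections of $U^\pm$ on the span of $x^+,x^-$ are independent of these. They lie within $1/n$ of the projections of $g(x^\pm)$ with probability at least
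$$\exp\Big(-n\sum_\pm\frac{\alpha(\sigma_\pm-\gamma)^2}{2\sigma_\pm}+n\eta\Big). \tag{9}$$
Let $\bar k_z$ be the maximum of $k_z$ over shifts of its second argument by at most $2/n$. By (6), the conditional probability that both states are regular is at most the reciprocal of (9) times
$$(2/z)^{2\omega n}e^{n\eta}\,E\Big[\prod_i\bar k_z(x_i,U_i^++U_i^-)\,\bar k_z(x_i',U_i^+-U_i^-)\,;\ |(x^-,U^-)-nV\xi|\le1\Big]. \tag{10}$$

We sum (10) over all pairs at distance $\delta n$ by Chernoff's method. Let $|t|\le\varepsilon^{1/3}$ and $0<\kappa\le1$. At each index with $x_i\ne x_i'$, insert the factor
$$\kappa z^{-2}\exp\big(tx_i^-U_i^-/V-t^2/(2V)\big).$$
The product of these factors is determined, up to $e^{n\eta}$, on the event in (10). Divide by that value, and then drop both the event and the restriction on the distance. The sum now factorizes over $i$.

To bound one factor, take independent normals $U,w$ with means $0,t$ and variances $\tau^2-V,V$. Let $a'$ be an independent copy of $a$, and put
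$$\ell(t)=2\Pr(a-w<\mu+U<a'+w).$$
The inserted exponential shifts the mean of $U_i^-$ to $\pm t$. Since $k_z\le zk_1$, the terms with $x_i\ne x_i'$ contribute at most $\kappa\ell(t)+\eta$.

For $z=1$, the terms with $x_i=x_i'$ contribute $1-\ell(0)+\eta$. If the index is weak for both states with probability $\omega'$, a general $z$ adds
$$\omega'(z^2-1)/2+(\omega-\omega')(z-1)\le\omega(z^2-1)/2 .$$

Finally, integrate against the densities of $\sigma_\pm$, sum over $\delta$, and compare with (7). This gives $EN^2\le e^{n\eta}(EN)^2$, provided that we can always choose $t,\kappa,z$ to make the following quantity at most $\eta$:
$$\Psi=\sum_\pm\big(\Gamma(\sigma_\pm)-\Gamma_0\big)-t\xi+\frac{t^2}{2\alpha\sigma_-}+\delta\log\frac{z^2}\kappa+\kappa\ell(t)-\ell(0)+\omega\Big(\frac{z^2-1}2-\log z^2\Big).$$

*Estimates for $\Gamma$ and $\ell$.* Direct calculation gives $\Gamma(\sigma)-\Gamma_0=\frac\alpha2(\gamma^2/\sigma-1-\log(\gamma^2/\sigma))$. Also $\gamma^2/\sigma_--1=\gamma(\chi-\xi)$. With (8), this yields
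$$\sum_\pm\big(\Gamma(\sigma_\pm)-\Gamma_0\big)\le(1+o(1))\,\alpha(\xi-\chi)^2/4+\eta. \tag{11}$$
Exchanging the two states shows that $\ell(t)-\ell(-t)=S(t)-S(-t)$. Therefore
$$\ell'(0)=\chi. \tag{12}$$

Put $D=V/b^2$ and $\lambda_D(y)=E\lambda(y+\sqrt DZ)$, where
$$\lambda(y)=\tfrac12(y+1)_++y_++\tfrac12(y-1)_+ .$$
Let $f$ be the density of $\mu+U$. On $[-2\varepsilon^{1/4},2\varepsilon^{1/4}]$ we have $f\sim\chi/2$ and $f'=o(1/\alpha)$, and everywhere $|f'|\le C/\alpha$. Moreover $\Pr(|w|>\varepsilon^{1/4})\le\exp(-\varepsilon^{-1/2})$.

Given $a,a',w$, the probability in the definition of $\ell$ vanishes for $w<(a-a')/2$. Beyond that point its derivative in $w$ is $f(a'+w)+f(a-w)$. Consequently
$$\ell(t)=(1+o(1))\,\vartheta\lambda_D(t/b)+o(\vartheta),\qquad\alpha\ell''(t)=(1+o(1))\,\lambda_D''(t/b)+o(1). \tag{13}$$
The Fourier transform of $\lambda_D''$ is $e^{-Ds^2/2}(1+\cos s)\ge0$. So for $D\ge1/5$,
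$$\lambda_D''(y)\le\lambda_{1/5}''(0)=\sqrt{5/(2\pi)}\,(1+e^{-5/2})<0.966. \tag{14}$$

*Case $D\ge1/5$.* Take $z=\kappa=1$ and $t=\alpha(\xi-\chi)/2$. By (11)–(14),
$$\begin{aligned}\Psi&\le(1+o(1))\frac{\alpha(\xi-\chi)^2}4-t(\xi-\chi)+\frac{0.99\,t^2}\alpha+\eta\\&=(-0.0025+o(1))\,\alpha(\xi-\chi)^2+\eta\le\eta .\end{aligned}$$

*Case $D<1/5$.* Take $z^2=1.6$, $\kappa=\sqrt D$, and $t=\alpha\sigma_-\xi$. Put $y=t/b$. Then $\xi=(1+o(1))\chi y$ and $\delta\sim\vartheta D$. By (11) and (13),
$$\frac{\Psi-\eta}\vartheta\le\Big[\frac12-\lambda_D(0)+D\log\frac{1.6}{\sqrt D}\Big]+\Big[\sqrt D\lambda_D(y)-\frac{(y+1)^2}4\Big]+0.3-\log1.6+o(1+y^2).$$
We have $\lambda_D(0)\ge\frac12+0.398\sqrt D$ and $\sqrt D\log(1.6/\sqrt D)\le0.571$. So the first bracket is at most $0.078$.

Next, $\lambda_{1/5}(0)<0.681$ and $\lambda_{1/5}'(0)=1$. By the convexity of $\lambda$ and (14),
$$\lambda_D(y)\le\lambda_{1/5}(y)\le0.681+y+0.485y^2 .$$
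So the second bracket is at most $0.055+0.053|y|-0.033y^2\le0.079-0.003y^2$. Since $0.3-\log1.6<-0.17$, we again have $\Psi\le\eta$.

Thus $EN^2\le\exp(n^{0.55})(EN)^2$. The Paley–Zygmund inequality and (7) finish the proof. ∎

### 5.3. A Chain of Blocks

Let a *pool* $Q$ be the union of disjoint ordered *batches* $Q_0,\dots,Q_L$ of size $q$. Let $J$ be a symmetric matrix indexed by $Q$, with zero diagonal and independent standard normal entries above it. Given $d$, put
$$J(i,B)=d^{-1/2}\sum_{j\in B}J_{ij},\qquad K=20\sqrt{\log L}.$$

**Lemma 2.** *There is an absolute constant $c_1$ such that, if $d\ge\sqrt n$ and $q=dL^{c_1}$, the following holds with probability $1-o(1)$. There are blocks $B_t\subset Q_t$ of size $d$ such that every $i\in B_t$, with at most $d/L^3$ exceptions in all, satisfies*

*(a) $J(i,B_s\cup\dots\cup B_{t-1})\ge K$ for $0\le s<t$;*

*(b) $|J(i,B)|\le K/4$ for every initial segment $B$ of $B_t$;*

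*(c) $J(i,B_{t+1}\cup\dots\cup B_s)\ge K/2$ for $t<s\le L$.*

**Proof:** Take any $B_0$. At stage $t\ge1$, each member $i$ of $A=B_0\cup\dots\cup B_{t-1}$ will have a *push* $\pi_i\ge0$, determined by the past, with
$$\|\pi\|^2\le Cd\log L. \tag{15}$$
We first describe the selection of $B_t$, and then the pushes.

*Selection.* The vectors $X_j=(J_{ij})_{i\in A}$, for $j\in Q_t$, are independent standard Gaussian vectors, independent of the past. For a candidate $j$, condition (a) is an increasing event in $X_j$. It holds if $J(j,B_{t-1})\ge K$ and the random walk formed by the earlier block sums stays non-negative. So its probability is at least $1/\mathit{poly}$.

Let $\nu$ be the standard Gaussian law shifted by $\pi/\sqrt d$ and conditioned on (a). Increasing functions of independent variables are positively correlated (Harris's inequality). Hence the mean of $\nu$ is at least $\pi/\sqrt d$ in every component.

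Let $f$ be the density of $\nu$ relative to the standard Gaussian law. It depends only on the projection to the space $\mathcal V$ spanned by $\pi$ and the indicators of the blocks. By (15), $Ef^4\le\mathit{poly}$.

Accept $j$ with probability $\min(1,f(X_j)/M)$, where $M$ is a sufficiently large power of $L$. Since $f-\min(f,M)\le f^2/M$, the acceptance probability is at least $1/(2M)$, and the mean of an accepted vector is within $L^{-5}$ of the mean of $\nu$. Choose $c_1$ so that $L^{c_1}\ge4M$. Except with probability $e^{-d/4}$, at least $d$ candidates are accepted. Let $B_t$ consist of the first $d$ of them.

The components of the accepted vectors orthogonal to $\mathcal V$ are still standard Gaussian. Complete their normalized sum by an independent standard Gaussian vector in $\mathcal V$. This gives
$$J(i,B_t)\ge\pi_i+Z_i-|\Delta_i|\qquad(i\in A), \tag{16}$$
where the $Z_i$ are independent standard normals, independent of the past, and
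$$E\|\Delta\|^2\le dL^{-10}+\mathit{poly}\le2dL^{-10}.$$

*Pushes.* Fix $i\in B_s$, and let $Z^{(l)}$ be its variable $Z_i$ at stage $s+l$. Attach to $i$ a walk $S_0=0,S_1,\dots$ in $\mathbb R^3$. The $l$th increment has component $Z^{(l)}$ in the direction of $S_{l-1}$ (any direction for $l=1$), and two new independent standard normal components orthogonal to it. These are independent standard Gaussian walks.

The push of $i$ is $K$ at stage $s+1$, and
$$\|S_l\|-\|S_{l-1}\|-Z^{(l)}$$
at stage $s+l+1$. If the $l$th increment has length $\rho$, this push lies between 0 and $\min(2\rho,\rho^2/(2\|S_{l-1}\|))$. Since $E\|S_l\|^{-2}=1/l$, its second moment is $O(1/l)$. Its fourth moment is bounded. By Chebyshev's inequality, (15) holds at all stages with probability $1-o(1)$.

The sum of $\pi_i+Z_i$ over the stages $s+1,\dots,s+l$ telescopes to
$$K+\|S_{l-1}\|+Z^{(l)}\ge K+Z^{(l)} .$$
By (16), condition (c) holds unless some $Z^{(l)}<-K/4$, or the errors $|\Delta_i|$ add up to more than 1. The expected number of such neurons is $O(dL^2e^{-K^2/32}+dL^{-8})$.

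Entries of $J$ within a block were never examined. By Lévy's maximal inequality, (b) fails with probability at most $4e^{-K^2/32}=4L^{-12.5}$. Markov's inequality completes the proof. ∎

### 5.4. Prescribing the Fields

**Lemma 3.** *Let $\Lambda\ge\log n$. Let $\mathcal F$ be a finite family of points in the unit ball of $\mathbb R^m$, such that every ball of radius $1/\Lambda$ contains less than a fraction $\exp(-\Lambda^{19})$ of $\mathcal F$. Let $I\subset[-3,3]$ be an interval of length $1/n$, and let $g$ be a standard Gaussian vector. With probability at least $1-1/\Lambda$, at least a fraction $\exp(-\Lambda^{20})$ of the points $M\in\mathcal F$ satisfy $(g,M)\in I$.*

**Proof:** Choose a ball, with center $o$ and radius $R$, that maximizes $\log|\mathcal G|-\Lambda^{19}R^2$, where $\mathcal G$ is the part of $\mathcal F$ in the ball. Comparison with the unit ball gives $|\mathcal G|\ge\exp(-\Lambda^{19})|\mathcal F|$. Hence $R>1/\Lambda$.

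Put $s=\Lambda^{-7}$ and $\zeta=\exp(-\Lambda^5)$. By maximality, a ball of squared radius $R^2-s^2$ contains at most $\zeta|\mathcal G|$ points. For any unit vector $w$, the points of $\mathcal G$ with $(M-o,w)\ge s$ lie in such a ball, centered at $o+sw$.

Let $w_0$ be a unit vector parallel to $o$, and let $M'$ be the component of $M$ orthogonal to $w_0$. After discarding at most $3\zeta|\mathcal G|$ points, we have $\|M'\|^2\ge R^2-2s^2\ge1/(4\Lambda^2)$. For each remaining $M_1$, all but $2\zeta|\mathcal G|$ of the remaining $M_2$ are such that $(g,M_1')$ and $(g,M_2')$ have correlation at most $2\Lambda^{-6}$ in size.

Condition on $(g,w_0)$. It has size at most $\Lambda-3$, except with probability $o(1/\Lambda)$. The event $(g,M)\in I$ then asks a standard normal to lie in an interval of length at least $1/n$ inside $[-2\Lambda^2,2\Lambda^2]$. Its probability is at least $\exp(-3\Lambda^4)$.

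For a weakly correlated pair, the joint density in this range is at most $1+O(\Lambda^{-2})$ times the product of the marginal densities. So the variance of the number of successful points is at most $O(\Lambda^{-2}+\zeta e^{6\Lambda^4})$ times its squared mean. Apply Chebyshev's inequality. ∎

We now fix the sizes:
$$\Lambda=L^{4c_1+20},\quad d=n/\Lambda^{21},\quad q=dL^{c_1},\quad p=(L+1)q,\quad u=\sqrt{dm}/n .$$
Thus $p/d\le L^{c_1+2}$, $p\Lambda^{20}\le n/L$, and $u^2n=\alpha d$. The number $u$ is the typical size of the field produced by one block.

In the Gaussian model, fix a pool $Q$ of $p$ neurons, divided into ordered batches. Let $G'$ consist of the rows of $G$ outside $Q$. Gram–Schmidt orthogonalization gives the Bartlett decomposition $G_Q=TO$. Here $O$ has uniformly random orthonormal rows, and $T$ is lower triangular and independent of $O$. The entries of $T$ below the diagonal are independent standard normals, and $T_{ii}^2$ is chi-square with $m-i+1$ degrees of freedom.

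Let $J$ be the symmetric matrix with zero diagonal that agrees with $T$ below the diagonal. Let $W_Q$ be the principal submatrix of $W$ on $Q$. With probability $1-o(1)$, the conclusion of Lemma 2 holds, and
$$\|J\|\le C\sqrt p,\qquad\|T-\sqrt m\,\mathrm{Id}\|\le C\sqrt p,\qquad\|W_Q-\sqrt mJ\|\le Cp. \tag{17}$$
The last bound follows by expanding $TT^T$, since $T_{ii}=\sqrt m+O(p/\sqrt m)$. We fix such a $T$.

For a state $x$ of the neurons outside $Q$ and a set $B\subset Q$, let $z_B$ be the state equal to $x$ outside $Q$, to $-1$ on $B$, and to $+1$ on $Q\setminus B$.

**Lemma 4.** *Let $A\subset Q$, and let the numbers $a_i$, $i\in A$, satisfy $\sum a_i^2\le L^2p^2/n$. They may depend on $T$. With probability at least $\frac12\exp(-n^{0.6})$ over $G'$ and $O$, there is an $x$ with at most $\varepsilon n/3$ negative components and the following property. If $G$ is tame, then for each $B\subset A$, all but $Cd/L^3$ neurons satisfy*
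$$|F_i(z_B)-a_i+2uJ(i,B)|\le3u\quad(i\in A),\qquad(z_B)_iF_i(z_B)\ge u\quad(i\notin A).$$

**Proof:** Apply the Main Lemma and Fact 1 to $G'$. (Removing the pool changes $\varepsilon$ and $\beta$ by factors $1+o(1)$.) We obtain at least $\exp(0.12\,\varepsilon^2n)$ states $x$, and the points $M(x)=G'^Tx/n$ lie in the unit ball.

Any two of these states differ in at most $\varepsilon n$ places. By (3),
$$\|M(x)-M(x')\|^2\ge2m\operatorname{dist}(x,x')/n^2 .$$
Hence a ball of radius $2/\Lambda$ contains at most $\exp(nh(\varepsilon^3))$ of the points.

Put $a_i=1$ on $Q\setminus A$, and define
$$f=a-\mu\mathbf 1-W_Q\mathbf 1/n,\qquad\theta=\sqrt m\,T^{-1}f .$$
We want $G_QM(x)$ to be close to $f$, that is, $\sqrt m\,OM(x)$ close to $\theta$. By (17), the squared distance of $\theta$ from the cube $[-1,1]^p$ is at most $p/\Lambda$. Let $\theta'$ be $\theta$ with its components truncated to $[-2,2]$. Then $\theta-\theta'$ has at most $p/\Lambda$ nonzero components, and squared norm at most $p/\Lambda$.

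Generate the rows of $O$ one at a time, as $o_i=\Pi g_i/\|\Pi g_i\|$. Here $g_i$ is a new standard Gaussian vector, and $\Pi$ projects orthogonally to the earlier rows. With probability $1-o(1)$, we have $\|\Pi g_i\|=\sqrt{m-i+1}+O(\log n)$ for all $i$.

At step $i$, apply Lemma 3 to the projections $\Pi M$ of the surviving points, with an interval containing $\theta_i'\sqrt{(m-i+1)/m}$. If its conclusion holds, keep the successful points. If not, call the step a failure, and keep the points with $|(g_i,\Pi M)|\le\log n$. These are at least half of the points, except with probability $n^{-2}$.

The hypothesis of Lemma 3 remains valid throughout. Indeed, at least $\exp(0.12\,\varepsilon^2n-p\Lambda^{20})\ge\exp(0.1\,\varepsilon^2n)$ points survive, and each has $\|M-\Pi M\|\le2\log n\sqrt{p/m}\le1/\Lambda$.

With probability $1-o(1)$, there are at most $p/\sqrt\Lambda$ failures. For any final survivor $x$ we then have $\sqrt m\,OM(x)-\theta=w+w'$, where:

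- $w$ has at most $2p/\sqrt\Lambda$ nonzero components, and $\|w\|^2\le Cp\log^2n/\sqrt\Lambda$;
- all components of $w'$ have size at most $n^{-1/3}$.

Multiplying by $T/\sqrt m$ and using (17), we get
$$\|G_QM(x)-f-w\|^2\le\frac{Cp^2\log^2n}{m\sqrt\Lambda}+Cpn^{-2/3}\le\frac{u^2d}{L^3}.$$
So $G_QM(x)$ is within $u$ of $f$ in all but $2d/L^3$ components.

On the pool, the field is exactly
$$F(z_B)=a-2uJ(\cdot,B)+\Big(\frac1n\sum_jx_j-\mu\Big)\mathbf 1+\big(G_QM(x)-f\big)-\frac2n(W_Q-\sqrt mJ)\mathbf 1_B .$$
The third term has components of size $O(p/n)$, which is less than $u$. By (17), the last term exceeds $u$ in size in at most $Cp^3/(dm)\le d/L^3$ components. This proves the claim for $i\in A$.

By (17) again, $2u|J(i,B)|\le1/2$ for all but $Cp^2/n\le d/L^3$ indices. This proves the claim for $i\in Q\setminus A$.

Outside the pool, the state $x$ by itself gives a margin of at least $0.9\beta$. By Lemma 1, the pool changes the field by more than $\beta/2$ at no more than $Cp^2\log n/(\beta^2n)\le d/L^3$ neurons. Since $u\le0.4\beta$, the proof is complete. ∎

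### 5.5. From Gaussian to Binary Patterns

A *script* of length $k$ is a list of $k$ pairs $(z^j,\sigma^j)$. Each $z^j$ is a state, and $\sigma^j\in\{0,\pm1\}^n$ lists the signs required of its field. A *fault at level $b$* is a pair $(j,i)$ with $\sigma_i^j\ne0$ and $\sigma_i^jF_i(z^j)<b$.

**Lemma 5.** *Let $L\le H\le\mathit{poly}$, $k\le H$, and $b\ge1/H$. Let $\mathcal Z$ be a fixed set of scripts of length $k$. Suppose that in the Gaussian model, with probability at least $\exp(-n^{0.7})$, at least $N\ge1$ scripts of $\mathcal Z$ have at most $f$ faults at level $b$.*

*Then in the binary model, with probability at least $1-n^{-1.5}$, at least $N\exp(-H^3f-n^{0.95})$ scripts of $\mathcal Z$ have at most $f+n/H$ faults at level $b/4$. In particular, there is at least one such script.*

**Proof:** Choose a smooth $\psi:\mathbb R\to[0,1]$, equal to 1 below $b/2$ and to 0 above $3b/4$, whose first three derivatives are $O(H^3)$. For a script and vectors $y^1,\dots,y^k\in[-H,H]^m$, put $c^j=(\mathbf 1\mathbf 1^T-(m+1)I)z^j/n$ and
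$$\mathcal H=H^6\sum_j\Big\|y^j-\frac{G^Tz^j}{\sqrt n}\Big\|^2+H^3\sum_{\sigma_i^j\ne0}\psi\Big(\sigma_i^j\Big(c^j+\frac{Gy^j}{\sqrt n}\Big)_i\Big).$$
When the first sum vanishes, the arguments of $\psi$ are the numbers $\sigma_i^jF_i(z^j)$. Define
$$\Phi(G)=\log\sum_{\mathcal Z}(H^6/\pi)^{km/2}\int e^{-\mathcal H}\,dy ,$$
and write $\langle\cdot\rangle$ for the average over scripts and $y$ with weight $e^{-\mathcal H}$.

*Comparison of the two models.* Let the entries of $G$ be independent, each normal or a random sign, except that one entry is fixed at a real value $s$. Let it lie in column $l$, call that column $g$, and put
$$R=\sum_j\big(y_l^j-(g,z^j)/\sqrt n\big)^2 .$$
By Taylor's formula, $\mathcal H=\mathcal H_0+H^6R+\Delta+\Delta'$. Here $\mathcal H_0$ does not involve $g$, the term $\Delta$ is linear in $g$ with coefficients at most $\mathit{poly}/\sqrt n$, and $|\Delta'|\le\mathit{poly}\,\|g\|^2/n$. If $\langle\cdot\rangle_0$ is the average for $\mathcal H_0$, Jensen's inequality gives
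$$\log\langle e^{H^6R}\rangle\le\log\langle e^{|\Delta|}\rangle_0+\langle H^6R+|\Delta|\rangle_0+\mathit{poly}\,\|g\|^2/n. \tag{18}$$
The average $\langle\cdot\rangle_0$ is independent of $g$, so $E\langle e^{|\Delta|}\rangle_0\le\exp(\mathit{poly}\,(1+|s|))$. The function $(1+\log t)^2$ is concave for $t\ge1$. Hence the right side of (18) has second moment at most $\mathit{poly}\,(1+s^4)$. The same concavity then gives
$$E\langle R^2\rangle\le\mathit{poly}\,(1+s^4).$$

The first three derivatives of $\mathcal H$ in $s$ are at most $\mathit{poly}$ times $(1+\sqrt R)n^{-1/2}$, $n^{-1}$, and $n^{-3/2}$, respectively. Therefore
$$E|\partial_s\Phi|^4\le\mathit{poly}\,(1+s^4)\,n^{-2},\qquad E|\partial_s^3\Phi|\le\mathit{poly}\,(1+s^4)\,n^{-3/2}.$$
Replace the $nm$ entries one at a time. Since the two laws have the same first two moments, the values of $E\Phi$ in the two models differ by at most $\mathit{poly}\sqrt n$. Burkholder's inequality for the martingale that exposes the entries gives, in either model,
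$$E|\Phi-E\Phi|^4\le\mathit{poly}\cdot n^2. \tag{19}$$

*The Gaussian model.* Suppose that $G$ is tame and that $N$ scripts have at most $f$ faults. Given $W$, each $G^Tz^j$ has a uniformly random direction, and length at most $Cn$. So with conditional probability at least $1/2$, at least half of these scripts have all their vectors $G^Tz^j/\sqrt n$ in $[-H/2,H/2]^m$.

For such a script, view the integral as an expectation over Gaussian perturbations of $y^j=G^Tz^j/\sqrt n$, with variance $1/(2H^6)$ per component. With probability at least $1/2$, these stay in the box and move no argument of $\psi$ by more than $b/4$. Thus $\Phi\ge\log N-H^3f-2$ with probability at least $\frac14\exp(-n^{0.7})$.

On the convex set $\|G\|\le C\sqrt n$, the gradient of $\Phi$ has length at most $\mathit{poly}\sqrt n$. Gaussian concentration, applied to a Lipschitz extension, shows that $\Phi\ge\log N-H^3f-n^{0.9}$ with probability at least $1/2$. By the comparison of means and (19), the binary model satisfies
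$$\Phi\ge\log N-H^3f-2n^{0.9} \tag{20}$$
except with probability $\mathit{poly}\cdot n^{-1.6}$.

*The binary model.* Let $G$ be tame, and take a script with more than $f+n/H$ faults at level $b/4$. Put $\rho^2=\sum_j\|y^j-G^Tz^j/\sqrt n\|^2$. At most $CH^2\rho^2$ arguments of $\psi$ differ from $\sigma_i^jF_i(z^j)$ by more than $b/4$. Therefore
$$\mathcal H\ge H^6\rho^2/2+H^3f+H^2n .$$
There are at most $6^{kn}$ scripts. So the scripts of this kind contribute at most
$$6^{kn}2^{km/2}\exp(-H^3f-H^2n)\le\exp(-H^3f-n)$$
to $e^\Phi$. Every other script contributes at most 1. The lemma follows from (20). ∎

### 5.6. Proofs of the Theorems

It suffices to treat one fundamental memory, with failure probability $O(n^{-1.5})$. We may assume that $G$ is tame. Put
$$s=d/\sqrt L .$$
By Lemma 1, a vector with at most $s$ nonzero components, each of size at most 2, produces a field of size at least $u/12$ at no more than $s/10$ neurons. This holds for $W$ and for its triangular parts.

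**Proof of Theorem 1:** Fix any ordered batches, and start in the Gaussian model. Take the blocks of Lemma 2, and write $A_t=B_0\cup\dots\cup B_t$, with $A_{-1}=\emptyset$. Apply Lemma 4 with $A=A_L$ and
$$a_i=u\,\big(2J(i,A_{t-1})-K\big)\qquad(i\in B_t).$$
The bound on $\sum a_i^2$ follows from (17).

Let $z^t=z_{A_t}$, and let $z^{L+1}=z^L$. For $1\le t\le L$ and $0\le l\le L$, let $z^{t,l}$ be obtained from $z^{t-1}$ by flipping the first $ld/L$ members of $B_t$. These intermediate states are needed only for Theorem 2.

Let $i\in B_t$ satisfy (a)–(c). By (a), the number $a_i-2uJ(i,A_j)$ is at least $Ku$ for $j\le t-2$. By (b) and (c), it is at most $-Ku/2$ for $j\ge t-1$. By (b), the latter bound also holds at the states $z^{t,l}$. Hence the following script has $O(d/L)$ faults at level $u$:

- at $z^t$, every neuron $i$ is required to have sign $z_i^{t+1}$;
- at $z^{t,l}$, every neuron $i$ in $B_t$ or outside $A_L$ is required to have sign $z_i^t$.

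Let $\mathcal Z$ consist of all scripts of this shape, over all blocks $B_t\subset Q_t$ of size $d$ and all $x$ with at most $\varepsilon n/3$ negative components. By Lemma 4 and Fact 1, the hypothesis of Lemma 5 holds with $H=\Lambda^{22}$. So in the binary model some script of $\mathcal Z$ has $O(d/L)$ faults at level $u/4$. We keep the same notation for it.

Suppose that $\operatorname{dist}(y,z^t)\le s$. After one synchronous step from $y$, a neuron can disagree with $z^{t+1}$ only if it has a fault, or if $|F_i(y)-F_i(z^t)|\ge u/4$. There are at most $O(d/L)+s/10\le s$ such neurons.

Thus a system started within $s$ of $z^0$ is within $s$ of $z^t$ at time $t$, for all $t\le L$. The states $z^0,\dots,z^L$ are at distance at least $d>2s$ from each other. Finally, $\operatorname{dist}(z^0,\mathbf 1)\le\varepsilon n/2$ and $s\ge n^{0.9}$. ∎

**Proof of Theorem 2:** The *stretch* of a set in a sweep is the part of the sweep from its first member to its last. We choose the batches so that, in sweep $t$,

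1. all of $Q_{t+1}$ is updated before any of $Q_t$;
2. the stretch of $Q_t$ contains at most $d/L$ members of other batches.

Choose them in the order $Q_L,\dots,Q_0$, giving arbitrary orders to the sweeps numbered 0 and $-1$. Initially all neurons are available.

To choose $Q_t$, take the $n/(4L)$ available neurons that come first in sweep $t-1$. Sort them by sweep $t$, and cut them into consecutive groups of size $q$. The stretches of these groups are disjoint. So one stretch contains at most $12Lq$ neurons, and at most $12Lqp/n\le d/L$ members of the batches already chosen. Let $Q_t$ be the corresponding group, ordered by sweep $t$.

Then make the $n/(4L)$ neurons and that stretch unavailable. Fewer than $n/2$ neurons ever become unavailable, and both properties hold.

The batches are independent of the memories, so we may take the script found in the proof of Theorem 1. Suppose that sweep $t$ starts at a state $y$ with $\operatorname{dist}(y,z^{t-1})\le s$, and ends at $y'$. We claim that $\operatorname{dist}(y',z^t)\le s$.

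If not, consider the first $s+1$ neurons of the sweep at which $y'$ and $z^t$ differ. Let $w$ be $y'-z^t$ restricted to the first $s$ of them. When one of these $s+1$ neurons is updated, its field is $F_i(z^{t,l})$, for the appropriate $l$, plus three terms:

- the field of $w$ from the neurons before $i$;
- the field of $y-z^{t-1}$ from the neurons after $i$;
- the field of $z^{t,l+1}-z^{t,l}$ from the neurons before $i$ (absent if $l=L$).

Each of the first two terms reaches $u/12$ in size at no more than $s/10$ neurons. By Lemma 1, the same holds for the third, since summing over $l$ gives
$$L\cdot\frac{C(d/L)^2\log^3n}{u^2n}\le\frac s{10}.$$

A neuron updated before the stretch of $Q_t$ has reference state $z^{t-1}$, and the script requires sign $z_i^t$ of it. A neuron updated after the stretch has reference state $z^t$. Its required sign is $z_i^{t+1}$, which equals $z_i^t$ by property 1. Inside the stretch, the script requires sign $z_i^t$ of all but $d/L$ neurons, by property 2.

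Hence at most $0.3s+O(d/L)<s$ of the neurons considered can disagree with $z^t$, a contradiction. The theorem now follows as before. ∎

**Proof of Theorem 3:** Apply Lemma 4 with $A=B_0\cup B_1$ and $a_i=u(J(i,B_0)+J(i,B_1))$. On $A$, the field at $z_{B_0}$ is approximately $u(J(i,B_1)-J(i,B_0))$, and the field at $z_{B_1}$ is approximately its negative. By Lemma 2, this quantity is at least $Ku/4$ on $B_0$ and at most $-Ku/4$ on $B_1$, with at most $d/L^3$ exceptions.

So the script that requires the signs $z_{B_1}$ at $z_{B_0}$, and the signs $z_{B_0}$ at $z_{B_1}$, has $O(d/L)$ faults at level $u$. Transfer it to the binary model by Lemma 5. As in Theorem 1, a system started within $s$ of $z_{B_0}$ alternates forever between the balls of radius $s$ around the two states. At least $2d-2s\ge n^{0.9}$ neurons change at each step. ∎

## 6. EXTRANEOUS MEMORIES

The Main Lemma also shows that the many stable states which Gardner found in expectation near a memory are present in a typical network. Each state we construct has an error-correcting neighborhood of its own.

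**Theorem 4.** *Assume (2). With probability $1-o(1)$, every fundamental memory has at least $\exp(0.12\,\varepsilon^2n)$ stable states within distance $\varepsilon n$, any two of which are at distance at least $\varepsilon^3n/2$. If the synchronous system is started within $\varepsilon^4n$ of one of them, then it gets within $n^{1-c}$ of that state in $O(\log\log n)$ steps, and remains there.*

**Proof:** Apply the Main Lemma and Lemma 5 to the scripts $(x,x)$ of length one with $\operatorname{dist}(x,\mathbf 1)\le\varepsilon n/2$. Take $f=0$, $b=\beta$, and $H=L^{10}$. In the binary model we obtain at least $\exp(0.121\,\varepsilon^2n)$ states $x$ with $x_iF_i(x)\ge\beta/4$ for all but $n/L^{10}$ indices. Since $h(\varepsilon^3)\le0.001\,\varepsilon^2$, greedy selection leaves $\exp(0.12\,\varepsilon^2n)$ of them at mutual distance more than $\varepsilon^3n$.

Take one such $x$, and flip a set $I$ of $n/(2L)$ neurons. For tame $G$, the energy increases by
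$$2\sum_{i\in I}x_i(Wx)_i-2\sum_{i,j\in I}w_{ij}x_ix_j\ \ge\ n^2\Big(\frac\beta{5L}-\frac C{L^5}-\frac{C\sqrt{\log n}}{L^{3/2}}\Big)>0 .$$
The second term bounds the exceptional indices, by the Cauchy–Schwarz inequality and $\|Wx\|\le Cn^{3/2}$. So the asynchronous system started at $x$ never reaches distance $n/(2L)$, and it ends in a stable state within that distance.

Now let $\operatorname{dist}(y,x)\le\rho n$, with $1/(2L)\le\rho\le2\varepsilon^4$. By Lemma 1, after one synchronous step the distance from $x$ is at most
$$\big(C\rho^2\log(e/\rho)/\beta^2+L^{-10}\big)n\le\rho^{1.3}n .$$
Iterating, the system gets within $n/(2L)$ of $x$ in $O(\log\log n)$ steps, and stays there. ∎

**Remark:** Theorems 1–3 concern worst case initial states. They do not determine the convergence time from random errors, or from the memory itself. We have not optimized $c$ or $C_0$, and we do not locate the transition between $n/(4\log n)$ and $C_0n/\log n$.
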